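# How Much Polynomial Expansion Does Execution Time Prediction Need? Tight Screening Bounds for Nonnegative Polynomials of Bounded Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse polynomial regression predicts the execution time of a program from $p$ features such as loop counts. A full expansion of degree $d$ has about $p^d$ terms, so the SPORE methods of Huang et al. first screen the features using low-order correlations. We determine how much any such screen can save when the time is a sum of $s$ monomials with nonnegative coefficients, the counts are bounded by a constant, and their distribution is arbitrary. For large $d$ and $d\le s\le 2^d$, the interaction order that a screen needs is $\Theta(d^{1/2}\log^{1/2}s)$ if all counts are positive, and $\Theta(d^{2/3}\log^{1/3}s)$ if counts may be zero. No other dictionary of bounded basis functions improves these exponents of $p$ by more than a constant factor. A greedy algorithm attains both exponents and predicts with any fixed relative error, given bounded multiplicative noise and a time range of $2^{O(d)}$. For positive counts, we prove that no statistical query algorithm improves its exponent by more than a factor $O(\sqrt{\log d})$, even on noiseless data.

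## 1 Introduction

A scheduler that knows how long a job will run can decide where and when to run it. Huang et al. [9] obtain such estimates by instrumenting a program, recording hundreds of counts and variable values, and fitting a sparse polynomial. Their algorithms avoid the full polynomial expansion. SPORE-LASSO expands only the features kept by a linear LASSO, and SPORE-FoBa introduces one new feature at a time. They prove that the linear screen succeeds under several conditions, including that every relevant feature has a nonzero linear effect.

Execution times have a structure that might make this condition unnecessary. Consider a program made of $s$ loop nests, each of depth at most $d$. If the trip counts within a nest are fixed by the input, its cost is a positive constant times their product. The total time is then a polynomial with nonnegative coefficients, as is the fitted model reported in [9]. No term can cancel another. The counts, however, are computed from one input, and they can depend on each other in any way.

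In this paper we ask how far this structure can reduce the cost of sparse polynomial regression. It gives a large saving in the exponent, and the size of the saving depends on whether a loop can run zero times. The table gives the interaction order that a correlation screen needs, for a constant $B\ge2$, large $d$, and $d\le s\le2^d$.

| Coefficients | Feature values | Order needed |
|---|---|---|
| nonnegative | $[1,B]$ | $\Theta(d^{1/2}\log^{1/2}s)$ |
| nonnegative | $\{0\}\cup[1,B]$ | $\Theta(d^{2/3}\log^{1/3}s)$ |
| nonnegative | unbounded | $\Theta(d)$ |
| signed | $[1,B]$ | $\Theta(d)$ |

The first two rows are our main result. Their lower bounds use only the values $\{1,2\}$ and $\{0,1,2\}$, and they extend to arbitrary dictionaries. We turn their upper bounds into a prediction algorithm. For the first row, we also prove a nearly matching lower bound against all statistical query algorithms.

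**Related Work.** Turlach's example, discussed by Hao and Zhang [8], shows that a linear screen can miss a variable of a quadratic model. Andoni et al. [1] learn sparse polynomials in time polynomial in $p$ for independent uniform or Gaussian features. For arbitrary distributions and relative error, we know of no earlier bound of the form $p^{o(d)}$ for our model.

The closest algorithms concern noiseless classification. Klivans and Servedio [12] and Klivans, O'Donnell and Servedio [11] obtain the exponent $O(\sqrt d\log s)$ for $s$-term DNFs of width $d$ and for intersections of $s$ halfspaces of weight $d$. We borrow their one-sided use of Chebyshev polynomials, an expansion from Sachdeva and Vishnoi [16], and the idea of testing residuals against polynomials in the current prediction, from low-degree multicalibration [7]. Our screening lower bound builds on Minsky and Papert [14], on hardness amplification from one-sided approximation [5, 19], and on the small-error method of Buhrman et al. [4]. Its extension to dictionaries follows the pattern matrix method [17]. We know of no precedent for the exponent $d^{2/3}\log^{1/3}s$ caused by zero counts.

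Klivans and Sherstov [13], Tiegel [20], and Patel and Vempala [15] prove statistical query lower bounds for intersections of halfspaces, and we use the quadratic features found in this line of work. Basu et al. [2] represent the sign of parity on $\{1,2\}^n$ with few signed monomials. These results concern one-bit labels. A measured time reveals more than one bit, so we must control the exact value of a polynomial without using a negative coefficient. Hardness results for juntas, such as Vardi's [22], pass through an exponential number of terms and give exponents at most logarithmic in $s$.

## 2 Overview of Our Setting

Let $\mathcal P(d,s)$ be the set of polynomials
$$f(x)=\sum_{t=1}^s\beta_t\prod_{j=1}^p x_j^{a_{tj}},\qquad \beta_t\ge0,\quad \sum_j a_{tj}\le d .$$
Throughout, $p\ge2$, $2\le s\le 2^d$, $\log$ has base two, and $B\ge2$ is a constant. We treat two cases together, each with its own exponent $\kappa$:

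- *Positive features:* $x\in[1,B]^p$, and $\kappa=d^{1/2}\log^{1/2}s$.
- *Features with zeros:* $x\in(\{0\}\cup[1,B])^p$, and $\kappa=d^{2/3}\log^{1/3}s$.

An *instance* consists of $f\in\mathcal P(d,s)$ and a distribution of $(x,y)$ with $E[y\mid x]=f(x)$. It is *noiseless* if $y=f(x)$. The relative error of a predictor $\hat y$ is
$$\mathrm{err}(\hat y)=E\,\frac{|\hat y(x)-f(x)|}{f(x)},$$
which for noiseless data is the measure used in [9].

A screen has nothing to find if the time is nearly constant. We call a noiseless instance *spread* if $Ey>0$ and $|y-Ey|\ge Ey/2$ almost surely. Every run of a spread instance differs from the mean by at least 50%, so a useful screen must detect some dependence on the features.

## 3 Sparse Polynomial Regression with Nonnegative Coefficients

### 3.1 Screening and Its Limits

LASSO and forward selection leave the constant model only when some basis function is correlated with the response. One could strengthen the first step of SPORE-LASSO by including interactions of order $k$, or by changing the basis. The following theorem shows what these changes can achieve.

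**Theorem 3.1.** *In each of the two cases of Section 2, the following hold.*

*(a) There is a dictionary of $p^{O(\kappa)}$ functions into $[0,1]$, each depending on $O(\kappa)$ features, such that every spread instance has $|\mathrm{Cov}(y,\phi)|\ge2^{-O(d)}Ey$ for some member $\phi$.*

*(b) Let $d$ be sufficiently large, $d\le s\le2^d$, and $p\ge sd$. For some $k=\Omega(\kappa)$ there is a spread instance in which $y$ is uncorrelated with every function of at most $k$ features. It has $1\le y\le10$, and its features lie in $\{1,2\}$ or $\{0,1,2\}$, according to the case.*

*(c) Given any dictionary of $M$ functions of $x$ into $[-1,1]$, the instance in (b) can be chosen so that every member satisfies $|\mathrm{Cov}(y,\phi)|\le C_{d,s}\sqrt{M/p^{k}}$, where $C_{d,s}$ depends only on $d$ and $s$.*

**Remark.** On the instance in (b), the population versions of both SPORE algorithms, fitted with an intercept, select nothing. Their guarantee in [9] does not apply, because all linear effects vanish. Part (c) allows basis functions that depend on all the features, such as trees or kernels. Together, (a) and (c) show that detection at a level independent of $p$ takes $p^{\Theta(\kappa)}$ basis functions as $p\to\infty$.

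The exponent $2/3$ comes from a tradeoff. A test for one monomial must stay small whenever a factor is zero, even if the other factors are large. Limiting its growth in the other factors to $e^H$ costs degree about $d\log s/H$. Cancelling that growth at a zero costs degree about $\sqrt{dH}$. The two costs balance at $d^{2/3}\log^{1/3}s$. All proofs are in the supplementary material.

### 3.2 Forward Selection with Feedback

The same order suffices for prediction. We maintain a log-prediction $g(x)$ and feed it back as an extra feature. Put
$$D=d\ln B,\qquad \Lambda=B^d,\qquad u_j=\log_B\max(x_j,1),\qquad z_j=\mathbf 1[x_j=0].$$
For a noise bound $R\ge1$, define the residual
$$\rho(g,y)=ye^{-g}-1-\Lambda\,\big(g-\ln(2Ry)\big)_+ .$$
The last term controls rare large overestimates, which relative error penalizes heavily.

---
**Algorithm 1** Forward selection with feedback

**Input:** order $k$, tolerance $\tau$, step size $\alpha$
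**Output:** predictor $\hat y$

1. Set $g\equiv0$.
2. For every monomial $\phi$ of degree at most $k$ in $(g(x)/D,u,z)$, estimate $E[\phi\,\rho(g(x),y)]$ within $\tau$ from fresh samples.
3. If all estimates have absolute value at most $3\tau$, return $\hat y=e^g$.
4. Otherwise choose $\phi$ with the largest absolute estimate, and add $\pm\alpha\phi$ to $g$ with the sign of that estimate.
5. Clip $g$ to $[0,D]$ and go to Step 2.
---

We analyze the algorithm under the following conditions:

1. $E[y\mid x]=f(x)$ for some $f\in\mathcal P(d,s)$;
2. $x$ has an arbitrary distribution on one of the two domains of Section 2;
3. $f(x)/R\le y\le Rf(x)$ almost surely;
4. $1\le f(x)\le B^d$ almost surely.

**Theorem 3.2.** *Fix $B$, $R$ and $\varepsilon\in(0,1)$. There are $k=O(\kappa)$ and $\tau,\alpha=2^{-O(d)}$ such that, under the conditions above, Algorithm 1 achieves $\mathrm{err}(\hat y)\le\varepsilon$ with probability at least $1-\delta$. It uses $2^{O(d)}\log(p/\delta)$ samples and $2^{O(d)}p^{O(\kappa)}\log(2/\delta)$ operations on real numbers.*

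**Remark.** There is no eigenvalue or incoherence condition, and the noise may depend on $x$. Condition 4 fixes the unit and range of time. For positive features it can always be arranged: one observation determines the scale, after which we replace $B$ by $(RB)^2$. The predictor is evaluated by replaying the updates. Unlike a SPORE model, it is not an explicit sparse polynomial.

## 4 Lower Bounds Beyond Screening

We now consider methods that may transform the response, study the features on their own, or adapt their basis.

**Statistical Queries.** A statistical query (SQ) algorithm [10] adaptively submits functions $\phi(x,y)\in[-1,1]$ and receives their expectations within a tolerance $\tau$. Its computation and its output are unrestricted. Algorithm 1 is of this kind, after rescaling $\rho$. Define
$$\Psi(d,s)=\min\left\{s,\ \sqrt{\frac{d\log s}{\log(2d/\log s)}}\right\}.$$

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds for $d\ge26$, $2\le s\le2^d$ and $p\ge Cd^2$. Suppose an SQ algorithm makes $q$ queries of tolerance $\tau$. Suppose also that, on every noiseless instance with $x\in\{1,2\}^p$ and $1\le y\le2^d$, it achieves relative error at most $0.4$ with probability at least $2/3$. Then*
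$$q/\tau^2\ge p^{\,c\Psi(d,s)}.$$

**Remark.** For $s\ge d$ we have $\Psi\ge\sqrt d$. In this range, the exponent of Theorem 3.2 for positive features is optimal among SQ algorithms within a factor $O(\sqrt{\log(2d/\log s)})$. The hard instances describe simple programs, in which each loop runs once or twice depending on at most two input bits.

**Arbitrary Algorithms.** With noise, there is also a reduction from a standard problem. In *sparse noisy parity*, one must recover an unknown $m$-set $S\subseteq[n]$ from uniform strings $b\in\{0,1\}^n$. Each string is labeled by its parity on $S$, flipped independently with probability $1/4$. Known algorithms take time $n^{\Omega(m)}$ for fixed $m$; see [21].

**Proposition 4.2.** *Let $d\ge26m^2$ and $s\ge m+1$. Suppose a learner achieves relative error $0.07$ under Conditions 1–4, with positive features, $B=2$ and $R=7$. Then one run of it on $O(n^2)$ features, followed by $O(n\log n)$ evaluations of its predictor, solves sparse noisy parity.*

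**The Role of the Assumptions.** Both nonnegativity and bounded range are needed for Theorem 3.1(a).

**Proposition 4.3.** *(a) If signed coefficients are allowed, there are spread instances of degree $d$, with $d+1$ terms and features in $[1,2]$, in which $y$ is independent of any $d-1$ features. For $p\ge d^2$, an SQ algorithm that achieves relative error $0.4$ on them with probability $2/3$ needs $q/\tau^2\ge\frac16\binom{\lfloor p/d\rfloor}{d}-256$.*

*(b) If the features may be arbitrary positive integers, there is a spread instance with $f\in\mathcal P(d,2)$ in which $y$ is uncorrelated with every function of at most $k$ features, for some $k=\Omega(d)$.*

Part (b) is a direct consequence of a theorem of Sherstov [18].

## 5 Conclusion

For nonnegative polynomials of bounded counts with $d\le s\le2^d$, we determined the order of a successful screen up to constant factors. It is $d^{1/2}\log^{1/2}s$ for positive counts and $d^{2/3}\log^{1/3}s$ when counts may vanish. Under Conditions 1–4, the same orders suffice for prediction. These are worst-case results for large $d$, and they give no speedup at the degree $d=3$ used in [9].

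Two gaps remain for general SQ algorithms. One is the factor of at most $O(\sqrt{\log d})$ for positive features. The other is whether they can beat the exponent $2/3$ when zeros are present.

# Supplementary Material

## A A Test Polynomial and the Proof of Theorem 3.1(a)

Fix a constant $\eta\in(0,1/10]$. Put $\ell=\ln(12s/\eta)$ and $W=2D+24\ell$. Then $\ell=\Theta(\log s)$, $W=\Theta(d)$ and $e^{-\ell}\le1/240$. We write $T_j$ for the Chebyshev polynomials.

**Lemma A.1.** *For $U\ge\ell$ there is a polynomial $q_U$ of degree at most $h=\lceil2\sqrt{U\ell}\rceil$ such that:*

- *$|q_U(v)-e^v|\le6e^{-\ell}$ on $[-U,1]$;*
- *$q_U(v)\ge5/2$ for $v\ge1$;*
- *$|q_U(v)|\le3(2+2|v|/U)^h$ for all real $v$.*

*Proof.* Let $\xi$ be the difference of two independent Poisson variables of mean $U/2$. Then $E\cosh(\theta\xi)=e^{U(\cosh\theta-1)}$ for complex $\theta$, so $E\,T_{|\xi|}(t)=e^{U(t-1)}$. Take $\theta=\sqrt{\ell/U}\le1$. Since $\cosh\theta-1\le\theta^2$, Chernoff's bound gives $\Pr[|\xi|>h]\le2e^{-\ell}$. Define
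$$q_U(v)=e\cdot E\Big[T_{|\xi|}\big(1+\tfrac{v-1}{U}\big)\,\mathbf 1[|\xi|\le h]\Big].$$
Without the indicator this equals $e^v$. The three claims follow, respectively, from $|T_j|\le1$ on $[-1,1]$, from $T_j\ge1$ on $[1,\infty)$, and from $|T_j(t)|\le(2\max(1,|t|))^j$. ∎

In the next lemma, $\zeta$ counts the zero factors of a monomial. It ranges over $\{0,\dots,d\}$ when zeros are allowed, and equals $0$ for positive features.

**Lemma A.2.** *There is a polynomial $G(v,\zeta)$ of degree $O(\kappa)$ with the following properties for $|v|\le W$. If $\zeta=0$ and $v>1$, then $G\ge9/4$. Otherwise $|G-\mathbf 1[\zeta=0]e^v|\le\eta/s$. As a polynomial in $(v/W,\zeta/d)$, its coefficients have $\ell_1$ norm $2^{O(d)}$.*

*Proof.* For positive features take $G=q_W$.

With zeros, put $U=W^{2/3}(24\ell)^{1/3}$, so that $24\ell\le U\le W$. Take $q_U$ and $h\ge2\ell$ from Lemma A.1. The polynomial $\mathrm{Amp}(t)=\Pr[\mathrm{Bin}(2h,t)\ge h]$ has degree at most $2h$ and maps $[0,1]$ into itself. On that interval it satisfies
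$$\mathrm{Amp}(t)\le(4t)^h,\qquad 1-\mathrm{Amp}(t)\le(4(1-t))^h .$$

*A window.* Choose an odd $n\in[10W/U,12W/U]$, and define the polynomials
$$\psi(v)=\Big(\frac{T_n(v/W)}{nv/W}\Big)^2,\qquad \omega=\mathrm{Amp}(\psi).$$
The identity $|T_n(\sin\theta)|=|\sin n\theta|$ gives $0\le\psi\le\min\{1,(U/(10v))^2\}$ on $[-W,W]$. It also gives $\psi\ge0.9$ for $|v|\le U/24$. Consequently:

- $1-\omega\le0.4^h\le e^{-\ell}$ for $|v|\le U/24$;
- $|q_U\omega|\le3\cdot4^h$ for $|v|\le U$;
- $|q_U\omega|\le3(4|v|/U)^h(U/(5|v|))^{2h}\le e^{-\ell}$ for $U\le|v|\le W$.

Since $e^v\le e^{-\ell}$ for $v\le-U/24$, we obtain $|q_U\omega-e^v|\le9e^{-\ell}$ on $[-W,1]$. Also, $q_U\omega$ is nonnegative on $[1,W]$ and at least $9/4$ on $[1,U/24]$.

*A step.* Jackson's theorem, applied to a linear ramp, gives a polynomial of degree $O(W/U)$ that maps $[-W,W]$ into $[0,1]$, is at most $0.1$ for $v\le U/48$, and is at least $0.9$ for $v\ge U/24$. Apply $\mathrm{Amp}$ to it and call the result $\sigma$. Put $F=q_U\omega+3\sigma$. Since $U/48\ge1$,
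$$|F-e^v|\le12e^{-\ell}=\eta/s\ \text{ on }[-W,1],\qquad F\ge9/4\ \text{ on }[1,W].$$
Moreover, $|F|\le6\cdot4^h$ on $[-W,W]$, and $F$ has degree $O(hW/U)=O(\kappa)$.

*The zeros.* For every $\epsilon\in(0,1/2)$ there is a polynomial $Z$ of degree $\min\{d,O(\sqrt{d\log(1/\epsilon)})\}$ with $Z(0)=1$ and $|Z|\le\epsilon$ on $\{1,\dots,d\}$ [4]. Take $\epsilon=e^{-\ell}4^{-h}$. The degree is $O(\sqrt{dh})=O(\kappa)$, and $G=Z(\zeta)F(v)$ has the required values.

*Coefficients.* Each of $q_W(Wt)$, $F(Wt)$ and $Z(dt)$ has degree $O(d)$ and is bounded by $2^{O(d)}$ on $[-1,1]$. For $Z$, this follows from Lagrange interpolation at $0,\dots,d$. Expanding in Chebyshev polynomials then bounds each coefficient norm by $2^{O(d)}$. ∎

**Lemma A.3.** *There are $k=O(\kappa)$ and $1\le A\le2^{O(d)}$ with the following property. For every $f\in\mathcal P(d,s)$ there is a polynomial $Q$ in $(g/D,u,z)$ of degree at most $k$ and coefficient $\ell_1$ norm at most $A$. For every $x$ in the domain and $g\in[0,D]$, with $r=f(x)e^{-g}-1$, either $|Q-r|\le\eta$ or $\min(Q,r)\ge1$. In particular,*
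$$Qr\ge\tfrac12\big(\min(r^2,1)-\eta^2\big).\tag{1}$$

*Proof.* Drop the terms with $\beta_t<\eta/(sB^d)$. Each contributes at most $\eta/s$ to $fe^{-g}$. For the other terms put
$$v_t=\ln\min(\beta_t,3B^d)-g+\ln B\sum_ja_{tj}u_j,\qquad \zeta_t=\sum_{j:\,a_{tj}>0}z_j .$$
Then $|v_t|\le W$. Define $Q=\sum_tG(v_t,\zeta_t)-1$. The affine forms $v_t/W$ and $\zeta_t/d$ have coefficient norm at most $2$, and $s\le2^d$. This gives the bound $A$.

Suppose some term has $\zeta_t=0$ and $v_t>1$. Then $r\ge e-1$ and $Q\ge9/4-\eta-1\ge1$.

Otherwise every term with $\beta_t>3B^d$ vanishes at $x$, since it would have $v_t\ge\ln3$. Each term of $fe^{-g}$ is then approximated within $\eta/s$, so $|Q-r|\le\eta$. In this case $Qr\ge r^2-\eta|r|\ge(r^2-\eta^2)/2$. ∎

*Proof of Theorem 3.1(a).* Take as the dictionary all monomials of degree at most $k$ in $(u,z)$. Rescale so that $Ey=1$, and apply Lemma A.3 with $g=0$ and $\eta=1/10$. Then $r=y-1$ and $|r|\ge1/2$, so (1) gives $\mathrm{Cov}(y,Q)=E[Qr]\ge1/10$. Some monomial therefore has absolute covariance at least $1/(10A)$. ∎

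## B Proof of Theorem 3.2

Take $\eta=\varepsilon/(10R^2)$, and take $k$ and $A$ from Lemma A.3. Set $\tau=\eta^2/(8A)$, $H=4R\Lambda$ and $\alpha=\tau/H$. Write $P=(g-\ln(2Ry))_+$. Assume for now that all estimates are accurate.

*Accuracy at termination.* Every true correlation is at most $4\tau$ in absolute value, so $E[Q\rho]\le\eta^2/2$. If $P>0$, then $e^g>2f$ and $r<-1/2$, so Lemma A.3 gives $Q\le-0.4$. Using $E[y\mid x]=f(x)$ and (1),
$$\tfrac12\eta^2\ \ge\ E[Qr]-\Lambda E[QP]\ \ge\ \tfrac12E\min(r^2,1)-\tfrac12\eta^2+0.4\,\Lambda EP .$$
Hence $E\min(r^2,1)\le2\eta^2$ and $\Lambda EP\le2.5\eta^2$.

If $e^g/f\le2eR^2$, then $|e^g/f-1|\le2eR^2\min(|r|,1)$. Otherwise $P\ge1$, and Condition 4 gives $|e^g/f-1|\le\Lambda\le\Lambda P$. By Cauchy–Schwarz,
$$\mathrm{err}(e^g)\le2\sqrt2\,eR^2\eta+2.5\eta^2\le\varepsilon .$$

*Number of rounds.* Consider the potential $\Phi(g)=E[ye^{-g}+g+\Lambda P^2/2]$. Its integrand has derivative $-\rho$ in $g$, and this derivative is $H$-Lipschitz for $g\ge-1$. The monomial chosen in Step 4 has true correlation at least $2\tau$ in the chosen direction. That step therefore lowers $\Phi$ by at least $2\tau\alpha-H\alpha^2/2\ge\tau^2/H$.

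Given $x$, the expected integrand is convex in $g$ and is minimized at $\ln f(x)\in[0,D]$. So clipping cannot increase $\Phi$. Initially,
$$\Phi(0)-\Phi(\ln f)=E[f-1-\ln f]\le\Lambda .$$
There are thus at most $1+\Lambda H/\tau^2=2^{O(d)}$ rounds.

*Estimation.* Each round uses at most $(2p+2)^k$ monomials, all with values in $[0,1]$, and $|\rho|\le(R+1+D)\Lambda$. By Hoeffding's inequality and a union bound, $2^{O(d)}\log(p/\delta)$ fresh samples per round make all estimates accurate with probability $1-\delta$. The stated costs follow. ∎

## C Proof of Theorem 3.1(b) and (c)

We use two classical facts.

- *Coppersmith–Rivlin* [6]. A polynomial of degree $k\le N$ that is bounded by $1$ on $\{0,\dots,N\}$ is bounded by $\exp(O(1+k^2/N))$ on $[0,N]$.
- *Chebyshev and Bernstein.* If $P$ has degree at most $k$ and is bounded by $1$ on $[-1,1]$, then $|P(t)|\le T_k(|t|)$ for real $|t|\ge1$, and $|P(t)|\le(1+2|t|)^k$ for complex $t$.

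**Lemma C.1.** *Let $L,k,N$ be positive integers with $L,k\le N/2$. A polynomial of degree at most $k$ that is bounded by $1$ on $\{L,\dots,N\}$ satisfies $|P(0)|\le\exp(O(L+k^2/N))$.*

*Proof.* Apply Coppersmith–Rivlin on $[L,N]$. Extrapolating to $0$ costs at most a further factor $T_k(1+4L/N)\le\exp(k\sqrt{8L/N})\le\exp(2L+k^2/N)$. ∎

### C.1 One monomial

Let $L\le\gamma_0N$ be positive integers, where $\gamma_0$ is a sufficiently small absolute constant. Let $c$ be a positive integer. We define a *block* of features and its monomial $Y$.

*Positive features.* The block has $N$ features in $\{1,2\}$. Its *state* $v$ is the number of features equal to $1$. Put $Y=2^{-cN}\prod x_i^c=2^{-cv}$. The state $v=0$ is *on*, and the states $v\ge L$ are *off*. Let $k=\lfloor\sqrt{NL}\rfloor$.

*Features with zeros.* The block has $2N$ features $x_i\in\{1,2\}$, of which $N+v$ equal $1$. It also has $N$ features $x_i'\in\{0,1\}$, of which $\zeta$ equal $0$. Its state is $(\zeta,v)$. Put
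$$Y=2^{-cN}\prod x_i^c\prod x'_i=\mathbf 1[\zeta=0]\,2^{-cv}.$$
The state $(0,0)$ is on, and the states with $\zeta\ge1$ or $v\ge L$ are off. Let $k=\lfloor N^{2/3}L^{1/3}\rfloor$.

In both cases $Y$ has degree at most $3cN$. It equals $1$ in the on state and is at most $2^{-cL}$ in every off state.

**Lemma C.2.** *There is an absolute constant $C_1\ge1$ such that every polynomial $P$ of degree at most $k$ in the state satisfies $|P(\mathrm{on})|\le2^{C_1L}\max_{\mathrm{off}}|P|$.*

*Proof.* By homogeneity, it suffices to treat $P$ bounded by $1$ on the off states. For positive features the claim is Lemma C.1.

With zeros, put $H=k^2/N\ge1$. For each integer $v\in[-N,N]$, apply Lemma C.1 in the variable $\zeta$, with $1$ in place of $L$. This gives $|P(0,v)|\le e^{O(H)}$. Coppersmith–Rivlin extends the bound to real $v\in[-N,N]$. Bernstein's bound then gives, for complex $|v|\le2k$,
$$|P(0,v)|\le e^{O(H)}(1+4k/N)^k=e^{O(H)}.$$

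By Cauchy's estimates, the Taylor polynomial $\tilde P$ of $P(0,\cdot)$ at $0$, of some degree $J=O(H)$, is within $1$ of $P(0,\cdot)$ on $[-k,k]$. Hence $|\tilde P|\le2$ on $\{L,\dots,k\}$. For small $\gamma_0$ we have $J,L\le k/2$. Lemma C.1, with $k$ in place of $N$, gives
$$|P(0,0)|=|\tilde P(0)|\le2\exp\big(O(L+H^2/k)\big).$$
Finally, $H^2/k=k^3/N^2\le L$. ∎

Identify each state with the uniform distribution on the feature vectors having that state. By symmetrization [14], the mean of a function of at most $k$ features is a polynomial of degree at most $k$ in the state.

By Lemma C.2 and Hahn–Banach, evaluation of such polynomials at the on state is a signed combination of evaluations at off states, with total absolute weight at most $2^{C_1L}$. Testing on the constant polynomial shows that the weights sum to $1$. So there are mixtures $\nu_+,\nu_-$ of off states and a number $1\le a\le2^{C_1L}$ such that
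$$E_{\rm on}\phi=a\,E_{\nu_+}\phi-(a-1)\,E_{\nu_-}\phi\tag{2}$$
for every function $\phi$ of at most $k$ features.

### C.2 Many monomials

Set
$$\gamma=\frac1{4C_1},\qquad L=\lceil\gamma\log s\rceil,\qquad c=\lceil4/\gamma\rceil,\qquad N=\lfloor d/(3c)\rfloor .$$
We may assume $L\le\gamma_0N$. To arrange this, first replace $s$ by $\min(s,\lfloor2^{\gamma_1d}\rfloor)$ for a small constant $\gamma_1$. This changes $\kappa$ by a constant factor and keeps $s\ge d$ for large $d$. Now
$$k=\Theta(\kappa),\qquad a=O(s^{1/4}),\qquad 2^{-cL}\le s^{-4}.$$

Use $s-1$ disjoint blocks, and define two families of distributions. In both, the blocks are independent given their assigned types.

- In $\mathcal U_j$, for $0\le j\le s-1$, a uniformly random set of $j$ blocks is drawn from $\nu_+$ and the rest from $\nu_-$.
- In $\mathcal V_j$, for $0\le j\le s-2$, a uniformly random block is on. A uniformly random set of $j$ other blocks is drawn from $\nu_+$ and the rest from $\nu_-$.

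A function $\phi$ of at most $k$ features involves at most $k$ blocks. By symmetrization, $E_{\mathcal U_j}\phi=\Gamma(j)$ for a polynomial $\Gamma$ of degree at most $k$. Applying (2) to the on block gives
$$E_{\mathcal V_j}\phi=a\Gamma(j+1)-(a-1)\Gamma(j).$$

We claim that some mixture $\mu_0$ of the $\mathcal U_j$ and some mixture $\mu_1$ of the $\mathcal V_j$ agree on all such $\phi$. If not, the two families of linear functionals of $\Gamma$ have disjoint convex hulls, so some polynomial of degree at most $k$ strictly separates them. All these functionals take the value $1$ on the constant $1$. After subtracting a constant, we therefore obtain $\Gamma$ with
$$\Gamma(j)>0\quad(0\le j\le s-1),\qquad a\Gamma(j+1)<(a-1)\Gamma(j)\quad(0\le j\le s-2).$$
Thus $0<\Gamma(j)\le e^{-j/a}\Gamma(0)$.

Put $n=\lceil a\ln(2k+2)\rceil$. Since $s\ge d$, we have $(k+1)n=O(s^{11/12}\log^2s)$, which is at most $s-1$ for large $d$. The $(k+1)$st finite difference of $\Gamma$ with step $n$ vanishes, so
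$$\Gamma(0)\le\sum_{i=1}^{k+1}\binom{k+1}{i}\Gamma(in)\le\Big[\big(1+\tfrac1{2k+2}\big)^{k+1}-1\Big]\Gamma(0)<\Gamma(0).$$
This contradiction proves the claim.

Let $f=1+8\sum_{t=1}^{s-1}Y_t\in\mathcal P(d,s)$. It lies in $[1,2]$ under $\mu_0$ and in $[9,10]$ under $\mu_1$. Give the features the distribution
$$\mu\ \propto\ \frac{\mu_0+\mu_1}{|f-5|}.$$
Then $(f-5)\mu$ is proportional to $\mu_1-\mu_0$. Hence $Ef=5$, and $f$ is uncorrelated with every function of at most $k$ features. Also $|f-5|\ge3$, so the instance is spread. It uses $p_0\le sd$ features. Adding independent features proves (b). ∎

### C.3 Arbitrary dictionaries

Form $p_0$ disjoint groups of $n_0=\lfloor p/p_0\rfloor$ coordinates. Place the $i$th feature of the instance at a uniformly random coordinate of group $i$. Make all other coordinates independent and uniform on the alphabet, which is $\{1,2\}$ or $\{0,1,2\}$.

Expand the density of $(f-5)\mu$ with respect to the uniform distribution in a product orthonormal basis whose factors include the constant function. By (b), every basis function that appears involves more than $k$ coordinates. Its placements give at least $n_0^k$ equally likely orthonormal functions. By Bessel's inequality, its mean squared inner product with any $\phi$ bounded by $1$ is at most $n_0^{-k}$.

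The number of basis functions and their coefficients depend only on $d$ and $s$. So the mean of $\mathrm{Cov}(y,\phi)^2$ over placements is at most $C_{d,s}^2\,p^{-k}$. Sum over the dictionary and choose a placement for which the sum is at most its mean. This proves (c). ∎

## D Proofs for Section 4

For $b\in\{0,1\}^n$, define the features
$$x_{ii'}=2^{b_i\oplus b_{i'}}\ \ (i<i'),\qquad x_i^+=2^{b_i},\qquad x_i^-=2^{1-b_i}.$$
There are at most $n^2$ of them when $n\ge3$. Put $\lambda=2^{-14}$.

**Lemma D.1.** *Let $S\subseteq[n]$ have size $m$, and write $j=\sum_{i\in S}b_i$. For every $F:\{0,\dots,m\}\to[\lambda,1]$, some polynomial in $\mathcal P(26m^2,m+1)$ equals $F(j)$ for all $b$.*

*Proof.* For $0\le t\le m$,
$$\prod_{\substack{i,i'\in S\\ i<i'}}x_{ii'}\ \prod_{i\in S}(x_i^+)^t(x_i^-)^{m-t}=2^{\,j(m-j)+tj+(m-t)(m-j)}=2^{\,t^2-tm+m^2}\,2^{-(j-t)^2}.$$
The 17th power of this monomial has degree at most $26m^2$ and is a positive multiple of $2^{-17(j-t)^2}$.

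Write the matrix $(2^{-17(j-t)^2})_{j,t}$ as $I+K$. The row sums of $K$ are at most $2^{-15}$, so the Neumann series gives $\|(I+K)^{-1}F-F\|_\infty\le\lambda$. The interpolation coefficients $(I+K)^{-1}F$ are therefore nonnegative. ∎

### D.1 Proof of Theorem 4.1

*Parameters.* We first choose integers $L,m\ge1$ with
$$26Lm^2\le d,\qquad(m+1)^L\le s,\qquad Lm=\Omega(\Psi).\tag{3}$$
Put $X=2d/\log s\ge2$ and $L_0=\log s/\log X$. Fix a constant $c_1\le1/26$ with $c_1(2+\log(2/c_1))\le1$.

If $c_1L_0<2$, take $L=1$ and $m=\min(s-1,\lfloor\sqrt{d/26}\rfloor)$.

Otherwise take $L=\lfloor c_1L_0\rfloor$ and $m=\lfloor\sqrt{d/(26L)}\rfloor\ge1$. Then $Lm=\Omega(\sqrt{dL_0})$ and $m+1\le2d/L\le(2/c_1)X^2$. Hence $L\log(m+1)\le\log s$. Both choices satisfy (3).

*A code.* Put $\Delta=\lfloor L/20\rfloor+1$. A Hamming ball of radius $\Delta-1$ in $\mathbb F_2^L$ has at most $2^{0.29L}$ points. There is a linear code $\mathcal C$ with at most $2^{L/2}$ words whose dual has no nonzero word of weight less than $\Delta$. For $L<20$, take $\mathcal C=\{0\}$. For $L\ge20$, take the span of $\lfloor L/2\rfloor$ random vectors and apply a union bound. Since $2^{0.79L}<2^L$, some vector $w$ is at distance at least $\Delta$ from $\mathcal C$.

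*The instances.* Use $L$ blocks of $n=\lfloor\sqrt{p/L}\rfloor$ bits, each with the features above, and set unused features to $1$. Choose an $m$-set in each block, and call this choice $S$. Let $\pi_S(b)\in\mathbb F_2^L$ list the parities on these sets. Define
$$f_S=\sum_{v\in\mathcal C}\ \prod_{l=1}^L\lambda^{\mathbf 1[\pi_S(b)_l\ne v_l]}.$$
By Lemma D.1, each factor is a nonnegative combination of the same $m+1$ monomials of its block. So (3) gives $f_S\in\mathcal P(d,s)$.

The value of $f_S$ depends only on the coset of $\mathcal C$ containing $\pi_S(b)$. Call it $y_0$ on $\mathcal C$ and $y_1$ on $\mathcal C+w$. These numbers do not depend on $S$, and
$$1\le y_0\le2^{L/2},\qquad\lambda^L\le y_1\le2^{L/2}\lambda^\Delta\le1/16 .$$
Thus $16\le y_0/y_1\le2^d$. Rescale so that $y_1=1$.

The distribution $\mu_S$ draws a fair bit $\sigma$, then draws $b$ uniformly subject to $\pi_S(b)\in\mathcal C+\sigma w$. Its response is $y=f_S=y_\sigma$. In the null distribution $\mu_\varnothing$, the string $b$ and the bit $\sigma$ are uniform and independent, and $y=y_\sigma$.

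*The queries.* We use the orthogonality method of [3]. The density of $\mu_S$ relative to $\mu_\varnothing$ is
$$\sum_{v\in\mathcal C^\perp}(-1)^{v\cdot(\pi_S(b)+\sigma w)}.$$
Fix $v\ne0$ in this sum and choose $S$ uniformly. The corresponding summand is uniform over a family of at least $\binom nm^\Delta$ orthonormal functions. Bessel's inequality and the triangle inequality give, for every query $\phi$,
$$E_S\big(E_{\mu_S}\phi-E_{\mu_\varnothing}\phi\big)^2\le\theta:=4^L\binom nm^{-\Delta}.\tag{4}$$

Fix the algorithm's random choices and answer its queries with their null expectations. By (4) and Markov's inequality, these answers are valid for all but a fraction $q\theta/\tau^2$ of the choices $S$.

Let $\hat y$ be the output. Under the null distribution, the clipped loss $\min(|\hat y(x)/y-1|,1)$ has mean at least $\frac12(1-y_1/y_0)\ge15/32$. By (4), its mean under $\mu_S$ is at least $13/32>0.4$ for all but a fraction $256\theta$ of the choices $S$. Averaging over the algorithm's random choices, success requires
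$$(q/\tau^2+256)\,\theta\ge2/3.\tag{5}$$

For $p\ge Cd^2$ we have $n/m\ge p^{1/4}$, so $\theta\le2^{40\Delta}p^{-m\Delta/4}$. If $C$ is large enough, (5) gives $q/\tau^2\ge p^{m\Delta/8}\ge p^{mL/160}$. The theorem follows from (3). ∎

### D.2 Proof of Proposition 4.2

Convert each string $b$ into the features above. Set $y=1$ if its noisy label is $0$, and $y=9$ otherwise. Then $E[y\mid x]$ equals $3$ or $7$ according to the true parity. By Lemma D.1 it lies in $\mathcal P(d,s)$, and Conditions 1–4 hold with $B=2$ and $R=7$.

Threshold the learned predictor at $4.2$. A wrong parity prediction implies relative error at least $0.4$, so it occurs with probability at most $0.175$. For uniform $b$, compare the predictions at $b$ and at $b$ with bit $i$ flipped. Their exclusive-or equals $\mathbf 1[i\in S]$ with probability at least $0.65$. A majority over $O(\log n)$ trials for each $i$ recovers $S$ with high probability. ∎

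### D.3 Proof of Proposition 4.3

(a) Take $n=\lfloor p/d\rfloor$ uniform bits and the features $x_{it}=(1+t/d)^{b_i}$ for $1\le t\le d$. For a $d$-set $S$, with $j=\sum_{i\in S}b_i$, we have $\prod_{i\in S}x_{it}=(1+t/d)^j$. Since Vandermonde matrices are invertible, these $d$ monomials and the constant span all functions of $j\in\{0,\dots,d\}$.

Choose the function equal to $16$ for even $j$ and $1$ for odd $j$. This instance is spread, and $y$ is independent of any $d-1$ features. The derivation of (5) applies with $L=\Delta=1$, $m=d$ and $\mathcal C=\{0\}$, and gives the stated bound.

(b) Sherstov [18] proves that, for some halfspace on $\{0,1\}^d$, the AND of two copies on disjoint variables needs degree $\Omega(d)$ to be represented as the sign of a polynomial. By negation, the same holds for an OR. Write the halfspace in this OR as $\ell(b)>0$, where $\ell$ is affine, has integer coefficients, and never vanishes on the cube.

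Linear programming duality gives distributions $\mu_0$ and $\mu_1$, on the false and true inputs of the OR, that agree on all polynomials of degree at most some $k=\Omega(d)$.

If $w_i$ is the weight of $b_i$ in $\ell$, use the positive integer feature $16^{w_ib_i-\min(w_i,0)}$, and do the same for the second copy $b'$. Then $f=16^{\ell(b)}+16^{\ell(b')}$ lies in $\mathcal P(d,2)$. It is at most $1/8$ under $\mu_0$ and at least $16$ under $\mu_1$. As in Section C.2, the distribution proportional to $(\mu_0+\mu_1)/|f-1|$ gives the required spread instance. ∎
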